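# SECOND-ORDER EFFICIENCY VERSUS ROBUSTNESS: A SHARP TRADE-OFF FOR LIGHT-TAILED DISCRETE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum disparity estimators can be second-order efficient when the sample space is finite, and can have 50% breakdown when it is infinite. This paper asks whether both are possible in one model. In smooth count models with light tails and an unbounded score, such as the Poisson, the answer is negative for every fixed residual adjustment function obeying a linear growth condition: only maximum likelihood is second-order efficient. A disparity that depends on the sample size is then constructed. Under Cramér-type conditions and a compactness condition on the model, the resulting estimator is second-order efficient and has breakdown point at least $\frac12-o(1)$ against arbitrary contamination. For light-tailed models with an unbounded, regularly growing influence function, it is also shown to be asymptotically optimal, constant included. Among all estimators that lose the equivalent of $D$ observations on clean data, it has the least sensitivity to $k$ corrupted observations, for $1\le D\le n^{1-\eta}$ and $1\le k\le n^{1/2-\eta}$.

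## 1. Introduction

A robust estimator should imitate maximum likelihood on clean data and depart from it on corrupted data. Our aim is to find, for discrete models, how close the imitation can be and how much protection remains at each degree of closeness.

Building on Beran (1977) and Simpson (1987), Lindsay (1994) showed that minimum disparity estimators can combine first-order efficiency (his Theorem 33) with an asymptotic strong breakdown point of at least $\frac12$ (his Proposition 22). He also identified those that are second-order efficient (his Proposition 3). The last result assumes a finite sample space, whereas the outlier sequences of the breakdown result exist only in an infinite one. The two therefore never apply to the same model.

The breakdown result has since been extended by Park and Basu (2004) and Roy, Sarkar, Ghosh and Basu (2023). Welz (2026) obtains first-order efficiency on countable spaces together with maximum-bias envelopes. Roy, Basu, Ghosh and Basu (2026) minimize asymptotic variance at a given breakdown point within a large family of divergences. The classical optimality theory minimizes asymptotic variance under a bound on the influence function [Hampel, Ronchetti, Rousseeuw and Stahel (1986)]. Other trade-offs between accuracy and stability appear in Chakraborty, Luo and Barber (2026), Iverson, Kamath, Mouzakis and Smith (2026) and Jaffe, Yang, García Trillos and Sen (2026). These works measure accuracy by a rate or a first-order variance, which cannot separate one efficient estimator from another. The trade-off studied here lies inside the class of efficient estimators.

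We begin with notation. The sample space is $\mathbf X=\{0,1,2,\dots\}$, and the model densities are $m_\beta$, $\beta\in\Omega\subset\mathbb R^p$. The clean data $X_1,\dots,X_n$ are independent with density $m=m_{\beta_0}$, and $d$ is their vector of relative frequencies. An estimator is a function of $d$ and $n$. Unmarked sums run over $\mathbf X$. Write $u(x;\beta)=\nabla\log m_\beta(x)$ and $u(x)=u(x;\beta_0)$. Let $I$ be the Fisher information at $\beta_0$, and let $\psi=I^{-1}u$ be the influence function of maximum likelihood. Lindsay's estimators solve

$$
U_A(\beta;d):=\sum A\big(\delta(x)\big)\nabla m_\beta(x)=0,\qquad \delta(x)=\frac{d(x)}{m_\beta(x)}-1, \tag{1}
$$

for a fixed *residual adjustment function* (RAF) $A$. The choice $A(\delta)=\delta$ gives the likelihood equation, whose consistent root is denoted $\hat\beta$.

We say that an estimator $T$ has *loss at most $D_n$* if, for some nonrandom vectors $c_n$,

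$$
n(T-\hat\beta)-c_n=O_P\big(\sqrt{D_n}\big). \tag{2}
$$

We call it *second-order efficient* if the left side is $o_P(1)$. To interpret (2), take a one-parameter exponential family indexed by its mean, with variance $v$. An unbiased $T$ has variance $v/n+E(T-\bar X)^2$. If this equals $v/(n-D_n)$ with $D_n\le n/2$, so that $D_n$ observations are wasted in the sense of Hodges and Lehmann (1970), then (2) holds. In the same family, the remainder whose variance Rao (1961) uses to compare efficient estimators equals $-n(T-\bar X)/v+O_P(1)$.

Robustness will be measured by the finite-sample maximum bias of Donoho and Huber (1983):

$$
S_k(T;d)=\sup\big\{|T(d')-T(d)|:\ d'\text{ arises by replacing at most }k\text{ observations}\big\}. \tag{3}
$$

The replacements may depend on the data. The *sensitivity* $S_k^*(T)$ is the least $y\in[0,\infty]$ with $P\{S_k(T;d)>y\}\le1/n$. High-probability bounds on (3) are the subject of Iverson, Kamath, Mouzakis and Smith (2026), who call the quantity empirical sensitivity. The model enters our answer only through

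$$
R(s)=\operatorname{diam}\{\psi(x):m(x)\ge s\}.
$$

There are three findings.

First, for smooth light-tailed models with unbounded $\psi$, every fixed RAF with a linear growth bound, other than $A(\delta)=\delta$, has unbounded loss (Proposition 6). Lindsay's second-order result thus fails in the Poisson model.

Second, a disparity depending on $n$ gives second-order efficiency and strong breakdown at $\frac12-o(1)$ in the same model (Theorem 11). This needs smoothness and a compactness condition like Lindsay's, but not his tail condition $\sum\sqrt m\,|u|<\infty$. Under an arbitrary contamination of fraction $\varepsilon$, bounded away from $\frac12$, the error is $O(\varepsilon+n^{-1/2}\log n)$.

Third, suppose the tails are light and $R$ is unbounded and grows regularly. Then the least sensitivity of any estimator with loss at most $D_n$ is

$$
\big(1+o(1)\big)\,\frac kn\,R\!\left(\frac{\max(k^2,D_n)}{n}\right), \tag{4}
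$$

for $1\le D_n\le n^{1-\eta}$ and $1\le k\le n^{1/2-\eta}$. The new estimator attains (4) without knowledge of $k$. This is the main result (Theorem 14).

EXAMPLE 1. Take the geometric model indexed by its mean, with $\beta_0=1$. Then $m(x)=2^{-x-1}$ and $\psi(x)=x-1$, so $R(s)\sim\log_2(1/s)$. Table 1 shows what our results give when $k=\lfloor n^\alpha\rfloor$ observations are corrupted, $0<\alpha<1$. The new estimator is both more efficient and less sensitive than minimum Hellinger distance.

TABLE 1. *Efficiency and sensitivity in the geometric model*

| Estimator | Loss | $nS_k^*/(k\log_2n)$ as $n\to\infty$ |
|---|---|---|
| Maximum likelihood | none | $\infty$ |
| Hellinger or negative exponential | unbounded | at least $1-\alpha$ |
| Any estimator with bounded loss | bounded | at least $(1-2\alpha)_+$ |
| Estimator of Theorem 14, $D_n=1$ | tends to $0$ | $(1-2\alpha)_+$ |

## 2. Conditions on the model

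Write $\mathrm{TV}(f,f')=\frac12\sum|f-f'|$, and let $\kappa(f,f')=\sup_y|\sum_{x\le y}(f(x)-f'(x))|$ be the Kolmogorov distance. Thus $\kappa\le\mathrm{TV}$. The next two assumptions are in force throughout.

ASSUMPTION 1. *The set $\Omega$ is closed and the densities $m_\beta$ are distinct. For each $x$, $m_\beta(x)$ is continuous in $\beta$ and tends to $0$ as $|\beta|\to\infty$ in $\Omega$.*

ASSUMPTION 2. *On a closed ball $V\subset\Omega$ centered at $\beta_0$, each $m_\beta(x)$ is positive and twice continuously differentiable, with $|u(x;\beta)|\le M(x)$ and $\|\nabla u(x;\beta)\|\le M_2(x)$. Here $M\ge1$, $\sup_{\beta\in V}\sum m_\beta M^3<\infty$ and $\sum mM_2<\infty$. The matrix $I=\sum muu^t=-\sum m\nabla u$ is nonsingular.*

These play the parts of Lindsay's Assumptions 19 and 31. By Scheffé's lemma, $\beta\mapsto m_\beta$ is continuous in total variation, so the $m_\beta$ are uniformly tight on compact parameter sets. Hölder's inequality then shows that $\sum m_\beta M$ converges uniformly on $V$. Hence $\sum\nabla m_\beta=0$ and $\mathrm{TV}(m_\beta,m)\le C|\beta-\beta_0|$ on $V$. Constants such as $C$ may depend on the model and on $\beta_0$.

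For all small $s$,

$$
0\in\operatorname{conv}\{\psi(x):m(x)\ge s\}. \tag{5}
$$

Otherwise some $e\ne0$ would satisfy $e^t\psi\ge0$ everywhere. Since $\sum m\psi=0$, this would force $e^t\psi\equiv0$, although $I$ is nonsingular. It follows that, for small $s$, $|\psi(x)|\le R(s)$ whenever $m(x)\ge s$, and $R(s)$ is bounded away from zero.

The following light-tail condition is used only where stated. Put $K=M^2+M_2$.

ASSUMPTION 3. *For some $a_1,a_2>0$, we have $\sup_{\beta\in V}m_\beta(x)\le C\exp(-x^{a_1})$ and $K(x)\le C(1+x)^{a_2}$.*

The Poisson, the geometric and the negative binomial with known index satisfy all three assumptions at every $\beta_0>0$, when indexed by their means in $\Omega=[0,\infty)$.

Set

$$
r=n^{-1/2}\log n,\qquad L=\exp\{(\log\log n)^2\},\qquad V_n=\{\beta:|\beta-\beta_0|\le C_1r\},
$$

where the constant $C_1\ge1$ is chosen in Section 5. We always take $n$ large. The symbol $\ell$ denotes any quantity bounded by a fixed power of $\log n$, so $\ell=o(L^c)$ for every $c>0$. An event has *overwhelming probability* if its complement has probability $O(n^{-c})$ for every $c$.

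Under Assumption 3, let $x_n=(\log n)^{3/a_1}$. Uniformly for $x\le x_n$ and $\beta\in V_n$,

$$
K(x)\le\ell,\qquad m_\beta(x)/m(x)\to1,\qquad u(x;\beta)-u(x)\to0, \tag{6}
$$

because $r\ell\to0$. For the remaining cells,

$$
\sum_{x>x_n}\sup_{\beta\in V}m_\beta(x)K(x)\le\exp\{-(\log n)^3/2\}. \tag{7}
$$

Assumption 3 also gives $R(s)\le C\{\log(1/s)\}^{a_2/a_1}$ for small $s$.

For $0<\eta\le\frac12$, call a map $\Phi:V_n\to\mathbb R^p$ *$\eta$-regular* if $\beta\mapsto\beta+\Phi(\beta)$ has Lipschitz constant at most $\eta$ and $|\Phi(\beta_0)|\le\eta r$. By the contraction principle, such a map has exactly one zero $\bar\beta$, and

$$
|\bar\beta-\beta_0|\le2\eta r,\qquad (1-\eta)|\beta-\bar\beta|\le|\Phi(\beta)|\quad\text{on }V_n. \tag{8}
$$

Let $\Phi_0(\beta)=I^{-1}\sum d(x)u(x;\beta)$. Formally, $\hat\beta$ is a zero of $\Phi_0$ in $V$ nearest to $\beta_0$, and is arbitrary if there is none.

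LEMMA 4. (i) *With overwhelming probability, $\kappa(d,m)\le r/4$ and*

$$
|d(x)-m_\beta(x)|\le h\big(m_\beta(x)\big)\quad\text{for all }x\in\mathbf X,\ \beta\in V_n, \tag{9}
$$

*where $h(s)=(\log n)^3\max\{\sqrt{s/n},\,1/n\}$.*

(ii) *Under Assumption 3, if $\phi_n$ are nonrandom functions with $|\phi_n|\le CK$ and $c>0$, then $|\sum(d-m)\phi_n|\le cr$ with overwhelming probability.*

(iii) *For each $\eta$, the map $\Phi_0$ is $\eta$-regular with probability tending to one. Under Assumption 3 the probability is overwhelming.*

PROOF. See Appendix A. □

That proof also shows that the likelihood root is unique in a fixed neighborhood of $\beta_0$, with probability tending to one. So $\hat\beta$ agrees with the maximum likelihood estimator, with probability tending to one, whenever the latter is consistent.

## 3. Fixed residual adjustment functions

In this section $A$ is continuous on $[-1,\infty)$ and continuously differentiable on $(-1,\infty)$, with

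$$
A(0)=0,\qquad A'(0)=1,\qquad |A(\delta)|+(1+\delta)|A'(\delta)|\le C(2+\delta). \tag{10}
$$

This includes Hellinger distance and every RAF allowed in Lindsay's Theorem 33, in particular the negative exponential and maximum likelihood. We first record how a root responds when observations are moved between two cells.

LEMMA 5. *Suppose Assumption 3 and (10) hold. Let $x^+,x^-\le x_n$, $k\le n^{1-\eta}$ and $t_n\to0$ be nonrandom, with $\eta>0$ fixed. Form $d'$ by moving $k$ observations from $x^-$ to $x^+$, setting $d'=d$ if there are too few. On the event that $b$ and $b'$ lie within $t_n$ of $\beta_0$ and satisfy $U_A(b;d)=U_A(b';d')=0$,*

$$
b'-b=\big(I^{-1}+o_P(1)\big)\{U_A(b;d')-U_A(b;d)\}.
$$

PROOF. See Appendix B. □

PROPOSITION 6. *Suppose Assumption 3 and (10) hold. Let $T_A$ be a $\sqrt n$-consistent estimator that solves (1) for every sample at which its value is interior to $V$.*

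(i) *If $\psi$ is unbounded and $A(\delta)\not\equiv\delta$, then $n(T_A-\hat\beta)-c_n$ is not $O_P(1)$ for any choice of $c_n$.*

(ii) *If $1\le k\le n^{1-\eta}$ for a fixed $\eta>0$, then $S_k^*(T_A)\ge(1-o(1))(k/n)R(k\log n/n)$.*

PROOF. (i) There is a $\lambda>0$ with

$$
\theta:=\lambda\{A(\lambda^{-1}-1)-A(-1)\}\ne1.
$$

Otherwise $A$ would be linear with slope one. Take cells $\xi$ along which $|\psi(\xi)|\to\infty$, and work with the sample sizes $n=\lceil\lambda/m(\xi)\rceil$. Then $nm(\xi)\to\lambda$, and $\xi\le x_n$ by (7).

Let $E$ be the event that $d(\xi)=0$ and $d(0)\ge m(0)/2$. Its probability tends to $e^{-\lambda}$. Form $d'$ by moving one observation from $0$ to $\xi$. On $E$, the multinomial probability of $d'$ divided by that of $d$ is $nd(0)m(\xi)/m(0)\ge\lambda/2$. The move is injective, so

$$
P(E,\ d'\in F)\le(2/\lambda)P(d\in F)\quad\text{for every set }F. \tag{11}
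$$

Thus on $E$, outside an event of vanishing probability, $b=T_A(d)$ and $b'=T_A(d')$ are roots in $V_n$.

By (6), the cell $\xi$ contributes $(\theta+o(1))u(\xi;b)$ to $n\{U_A(b;d')-U_A(b;d)\}$. By the mean value theorem, the cell $0$ contributes $O_P(1)$. Lemma 5 gives

$$
n\{T_A(d')-T_A(d)\}=\theta\psi(\xi)+o_P(|\psi(\xi)|)\quad\text{on }E.
$$

The same formula holds for $\hat\beta$ with $\theta=1$. Hence the move changes $n(T_A-\hat\beta)$ by an amount that diverges on $E$. By (11), this rules out tightness after any centering.

(ii) Put $s=k\log n/n$. Choose $x^\pm$ with $m(x^\pm)\ge s$ and $|\psi(x^+)-\psi(x^-)|=R(s)$, and move $k$ observations from $x^-$ to $x^+$. Both expected counts are at least $k\log n$. So at $b=T_A(d)$ the residuals of these cells are $o_P(1)$, before and after the move. Since $A'(0)=1$ and $|\psi(x^\pm)|\le R(s)$,

$$
I^{-1}\{U_A(b;d')-U_A(b;d)\}=\frac kn\big\{\psi(x^+)-\psi(x^-)+o_P(R(s))\big\}.
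$$

Now $kR(s)/n\to0$. Either $|T_A(d')-b|$ exceeds $kR(s)/n$, or Lemma 5 applies and shows that it equals $(1+o_P(1))kR(s)/n$. □

REMARK A. The curvature $A''(0)$ decides second-order efficiency when there are finitely many cells, because all residuals are then eventually small. Part (i) comes from cells with expected count near $\lambda$, whose residuals are never small. Part (ii) reflects a different weakness. A fixed RAF reacts only when a count is wrong by a fixed proportion, although an error much larger than its square root is already detectable.

## 4. A new disparity measure

Remark A suggests clipping each residual on the scale of its standard deviation. Write $[y]_h=\max\{-h,\min(y,h)\}$ and take $h(s)$ from Lemma 4. For a tuning constant $\sigma=\sigma_n\in(0,1]$, let $g(s)=\min(1,s/\sigma)$. Define

$$
H(z,y)=\int_y^z g(s)\,[z-s]_{h(s)}\,\frac{ds}{s},\qquad \rho_n(f,m_\beta)=\sum H\big(f(x),m_\beta(x)\big).
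$$

Then $0\le H(z,y)\le(z-y)^2/(2\sigma)$, and $H$ vanishes only when $z=y$. So $\rho_n$ is finite, nonnegative, and zero only when $f=m_\beta$. Without the weight $g$ and the clipping, it would be the likelihood disparity.

Since $|\partial H/\partial y|\le1/\sigma$, the function $\rho_n(f,m_\beta)$ is continuous on $\Omega$ and may be differentiated termwise inside $V$:

$$
-\nabla\rho_n(f,m_\beta)=\sum g(m_\beta)\,[f-m_\beta]_{h(m_\beta)}\,u(x;\beta). \tag{12}
$$

This has the form (1), with the cell-dependent RAF $g(m_\beta)[\delta]_{h(m_\beta)/m_\beta}$. Global robustness comes from two safeguards: remote cells are discarded, and the minimization is confined to parameters that fit the bulk of the data.

DEFINITION 7. For a density $f$ on $\mathbf X$, let

$$
\mathbf B(f)=\Big\{\beta\in\Omega:\kappa(f,m_\beta)\le\inf_{b\in\Omega}\kappa(f,m_b)+r\Big\}.
$$

Let $T^\circ(f)$ be a minimizer of $\rho_n(f,m_\beta)$ over $\mathbf B(f)$, or any point of $\mathbf B(f)$ if there is none. With $\sigma_0=\min\{\sigma,e^{-(\log n)^2}\}$, put

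$$
\mathbf O(f)=\{x:m_\beta(x)<\sigma_0\text{ for every }\beta\text{ with }\kappa(f,m_\beta)\le\tfrac12\}.
$$

Let $f^\#$ be $f$ conditioned on the complement of $\mathbf O(f)$, with $f^\#=f$ if that complement has no mass. The estimator is $T_n(f)=T^\circ(f^\#)$.

REMARK B. The ingredients have precedents. Ruckstuhl and Welsh (2001) clip Pearson residuals at fixed levels, as does Welz (2026). Maronna and Yohai (2015) maximize likelihood subject to a distance constraint. Gervini and Yohai (2002) obtain full efficiency by adaptive rejection and refitting. The triangle inequality argument in Lemma 9 is that of Donoho and Liu (1988). What produces (4) is the choice of the two scales $h$ and $g$.

## 5. Global robustness with second-order efficiency

LEMMA 8. *For $0<\gamma<1$, the set $\mathbf C_\gamma=\{\beta:\kappa(m_\beta,m)\le\gamma\}$ is compact, and $|\beta-\beta_0|\le C_\gamma\,\kappa(m_\beta,m)$ on it.*

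PROOF. The set is closed, and Assumption 1 gives $\kappa(m_\beta,m)\to1$ as $|\beta|\to\infty$. Since $I$ is nonsingular, finitely many of the gradients $\nabla m_{\beta_0}(x)$ span $\mathbb R^p$. Together with $|m_\beta(x)-m(x)|\le2\kappa(m_\beta,m)$, this proves the inequality near $\beta_0$. On the rest of $\mathbf C_\gamma$, the distance $\kappa(m_\beta,m)$ is bounded away from zero by compactness and identifiability. □

LEMMA 9. *Suppose that $\kappa(d,m)\le r/4$ and that $m(x)\ge\sigma_0$ whenever $d(x)>0$. Let $0\le\varepsilon<\frac12-r$.*

(i) *We have $d^\#=d$. If $\mathrm{TV}(f,d)\le\varepsilon$, then $\mathrm{TV}(f^\#,d)\le\varepsilon$ and $\mathbf B(f)\subset\mathbf C_{2\varepsilon+2r}$.*

(ii) *There is a $y$ such that $\{(1-\varepsilon)d+\varepsilon q\}^\#=d$ for every density $q$ supported on $\{x>y\}$.*

PROOF. If $\mathrm{TV}(f,d)\le\varepsilon$, then $\kappa(f,m)\le\varepsilon+r/4<\frac12$. Hence $\mathbf O(f)$ contains no cell occupied by $d$, and has $f$-mass at most $\varepsilon$. In particular $d^\#=d$. Also $f^\#\ge f$ on the support of $d$, so

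$$
\mathrm{TV}(f^\#,d)=\sum(d-f^\#)_+\le\sum(d-f)_+\le\varepsilon .
$$

For $\beta\in\mathbf B(f)$ we have $\kappa(m_\beta,m)\le2\kappa(f,m)+r\le2\varepsilon+2r$. This proves (i).

For (ii), let $f=(1-\varepsilon)d+\varepsilon q$. Every $\beta$ with $\kappa(f,m_\beta)\le\frac12$ belongs to the compact set $\mathbf C_{1/2+\varepsilon+r/4}$. By uniform tightness there is a $y$, free of $q$, such that $m_\beta(x)<\sigma_0$ on this set for all $x>y$. Thus $\mathbf O(f)$ contains the support of $q$ and misses that of $d$. □

If $\kappa(d,m)\le r/4$ and $\mathrm{TV}(f,d)\le n^{-1/2}$, then $\kappa(f,m)\le r/2$ and $\mathbf B(f)\subset\mathbf C_{2r}$. Lemma 8 and the bound $\kappa(m_\beta,m)\le C|\beta-\beta_0|$ therefore give constants $0<c_1\le1\le C_1$ with

$$
\{\beta:|\beta-\beta_0|\le c_1r\}\subset\mathbf B(f)\subset V_n. \tag{13}
$$

This fixes $C_1$. The next lemma locates the constrained minimum.

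LEMMA 10. *There are $\eta_0,c_2>0$ with the following property. Suppose that (13) holds and that, on $V_n$,*

$$
-I^{-1}\nabla\rho_n(f,m_\beta)=\Phi(\beta)+Z(\beta),
$$

*where $\Phi$ is $\eta$-regular with $\eta\le\eta_0$, and $|Z|\le\zeta\le c_2r$. If $\bar\beta$ is the zero of $\Phi$, then $|T^\circ(f)-\bar\beta|\le\zeta/(1-\eta)$.*

PROOF. See Appendix B. □

When (9) holds, no clean residual is clipped on $V_n$. Then (12) becomes

$$
-I^{-1}\nabla\rho_n(d,m_\beta)=\Phi_0(\beta)-I^{-1}W(\beta),\qquad W(\beta)=\sum\{1-g(m_\beta)\}(d-m_\beta)\,u(x;\beta). \tag{14}
$$

To control $W$, define

$$
\tau(\sigma)=\sup_{\beta\in V}\ \sum_{x:\,m_\beta(x)<2\sigma}m_\beta(x)M(x).
$$

Since $\sum m_\beta M$ converges uniformly, $\tau(\sigma)\to0$ as $\sigma\to0$. So there is always a sequence with $n\tau(\sigma_n)\to0$. If Assumption 2 holds at every interior point of $\Omega$, a diagonal choice over a countable cover gives one sequence that serves for all of them.

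THEOREM 11. *Suppose Assumptions 1 and 2 hold and $n\tau(\sigma_n)\to0$. Then:*

(i) *$n(T_n-\hat\beta)\to0$ in probability.*

*Moreover, with probability tending to one, the following hold for all $0\le\varepsilon<\frac12-r$:*

(ii) *For every density $f$ with $\mathrm{TV}(f,d)\le\varepsilon$, the estimate $T_n(f)$ lies in the compact set $\mathbf C_{2\varepsilon+2r}$. If $\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<\frac12$, then $|T_n(f)-\beta_0|\le C(\varepsilon_0)(\varepsilon+r)$.*

(iii) *There is a $y$, depending on $n$ and $\varepsilon$, such that $T_n((1-\varepsilon)d+\varepsilon q)=T_n(d)$ for every density $q$ supported on $\{x>y\}$.*

PROOF. Outside an event of probability at most $n\tau(\sigma)+n^{-1/5}\sum mM^3$, every observation satisfies $m(X_i)\ge2\sigma$ and $M(X_i)\le n^{2/5}$. Parts (ii) and (iii) now follow from Lemmas 4(i), 8 and 9.

On the same event, for $\beta\in V_n$,

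$$
m_\beta(X_i)\ge m(X_i)\exp(-C_1rn^{2/5})\ge\sigma .
$$

Thus $g(m_\beta)=1$ in every occupied cell, and $|W(\beta)|\le\tau(\sigma)$. By Lemma 4 and (14), Lemma 10 applies with probability tending to one, with $\Phi=\Phi_0$ and $Z=-I^{-1}W$. It gives $|T_n-\hat\beta|\le C\tau(\sigma)=o(1/n)$. □

Part (iii) is a sample version of Lindsay's strong breakdown property, with equality in place of convergence and any remote distribution in place of a point mass. Part (ii) covers contamination at any location, including the removal of observations.

## 6. The trade-off

### 6.1. What the estimator achieves

We now let $\sigma$ vary over a wide range. Put

$$
s_k=\begin{cases}\sigma/L^2,&k<L,\\ \max(\sigma,k^2/n)/L^2,&k\ge L.\end{cases}
$$

THEOREM 12. *Suppose Assumptions 1–3 hold and $e^{-(\log n)^2}\le\sigma\to0$.*

(i) *There are events $G_n$ of overwhelming probability with $E\big[|T_n-\hat\beta|\,1_{G_n}\big]=o\big(\sqrt{\sigma L/n}\big)$.*

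(ii) *For each $\gamma>0$, with overwhelming probability,*

$$
S_k(T_n;d)\le(1+\gamma)\frac knR(s_k)\quad\text{for all }1\le k\le\sqrt n.
$$

(iii) *Conclusions (ii) and (iii) of Theorem 11 hold with overwhelming probability.*

PROOF. The probability that some $m(X_i)$ is below $\sigma_0$ is at most $n\sqrt{\sigma_0}\sum\sqrt m$. So the hypotheses of Lemma 9 hold with overwhelming probability, and (iii) follows.

*(The clean equation.)* Let $\Phi=\Phi_0-I^{-1}W$ and $\bar m(x)=\sup_{V_n}m_\beta(x)$. Only the cells in

$$
\mathbf J=\{x:\inf_{V_n}m_\beta(x)<\sigma\}
$$

contribute to $W$. The function $\beta\mapsto g(m_\beta(x))$ has Lipschitz constant at most $M(x)$. By the product rule, $W$ has Lipschitz constant on $V_n$ at most

$$
\Lambda=2\sum_{\mathbf J}(d+\bar m)K.
$$

By (6), a cell of $\mathbf J$ with $x\le x_n$ has $\bar m(x)\le2\sigma$. With (7), this gives $\sum_{\mathbf J}\bar mK\le\sigma\ell$. Since $W(\beta_0)$ is a centered sample mean,

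$$
E\Lambda\le\sigma\ell,\qquad E|W(\beta_0)|\le\sqrt{\sigma\ell/n}. \tag{15}
$$

Because $\sigma\to0$, the set $\mathbf J$ eventually avoids any given finite set, so $\sum_{\mathbf J}\bar mK\to0$. Apply Lemma 4(ii) to $K1_{\mathbf J}$ and to $\{1-g(m)\}u$. For any fixed $c>0$, it gives $\Lambda\le c$ and $|W(\beta_0)|\le cr$ with overwhelming probability.

Fix $\eta\le\eta_0$. Let $G_n$ be the event that $\Phi_0$ and $\Phi$ are $\eta$-regular and that (9) and the hypotheses of Lemma 9 hold. By the preceding bounds and Lemma 4, it has overwhelming probability. On $G_n$, Lemma 10 with $Z=0$ shows that $T_n(d)$ is the zero $\bar\beta$ of $\Phi$.

*(Efficiency.)* On $G_n$, (8) gives

$$
|\bar\beta-\hat\beta|\le2|\Phi(\hat\beta)|=2|I^{-1}W(\hat\beta)|\le C\{|W(\beta_0)|+\Lambda r\}.
$$

By (15), the right side has expectation at most $\ell\sqrt{\sigma/n}$. This proves (i).

*(Sensitivity.)* Work on $G_n$, and let $\varepsilon=k/n$ with $k\le\sqrt n$. By Lemma 9(i), it suffices to bound $|T^\circ(f)-\bar\beta|$ over all densities $f$ with $\mathrm{TV}(f,d)\le\varepsilon$. From (9) and (12), $-I^{-1}\nabla\rho_n(f,m_\beta)=\Phi+Z$ on $V_n$, where

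$$
Z(\beta)=\sum g(m_\beta)\,\nu(x)\,I^{-1}u(x;\beta),\qquad \nu=[f-m_\beta]_{h(m_\beta)}-[d-m_\beta]_{h(m_\beta)}.
$$

Clipping is nondecreasing and has Lipschitz constant one. Therefore

$$
\sum\nu_+\le\varepsilon,\qquad\sum\nu_-\le\varepsilon,\qquad|\nu|\le2h(m_\beta). \tag{16}
$$

Split $Z$ into three groups of cells. All estimates below are uniform in $k$, $f$ and $\beta\in V_n$.

1. *Cells with $m(x)\ge s_k$.* These have $x\le x_n$ by (7). By (6), replacing $I^{-1}u(x;\beta)$ by $\psi(x)$ changes their sum by $o(\varepsilon)$. Let $Q$ be the convex hull of their $\psi$-values. It has diameter $R(s_k)$, and it contains $0$ by (5), since $s_k\le L^{-2}$. By (16), the sums of $g\nu_+\psi$ and of $g\nu_-\psi$ over these cells both lie in $\varepsilon Q$. Their difference has norm at most $\varepsilon R(s_k)$.

2. *Cells with $m(x)<s_k$ and $x\le x_n$.* There are at most $\ell$ of these, and each has $m_\beta(x)\le2s_k$. If $s_k=\sigma/L^2$, then $g(m_\beta)\le2/L^2$. Otherwise $s_k=k^2/(nL^2)$ with $k\ge L$, and then $h(m_\beta)\le2(\log n)^3\varepsilon/L$. In either case (16) bounds their contribution by $\ell\varepsilon/L=o(\varepsilon)$.

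3. *Cells with $x>x_n$.* Here $g(m_\beta)M\le m_\beta M/\sigma\to0$, by (7) and the lower bound on $\sigma$. Their contribution is $o(\varepsilon)$.

Hence $|Z|\le(1+\eta)\varepsilon R(s_k)$ for large $n$.

To apply Lemma 10, we check that this bound is $o(r)$. If $k\le\sqrt n/L$, it is at most $\ell/(L\sqrt n)$. If $\sqrt n/L<k\le\sqrt n$, then $s_k\ge L^{-4}$, so

$$
\varepsilon R(s_k)\le Cn^{-1/2}(\log L)^{a_2/a_1}=o(r).
$$

Lemma 10 now gives $|T^\circ(f)-\bar\beta|\le\varepsilon R(s_k)(1+\eta)/(1-\eta)$. Taking $\eta$ small proves (ii). □

### 6.2. What no estimator can avoid

The lower bound uses the familiar idea of contamination below the limit of detection [see, for example, Ruckdeschel (2006)]. If a cell has expected count much larger than $j^2$, changing its count by $j$ leaves a sample that looks clean. An efficient estimator must follow maximum likelihood on that sample.

THEOREM 13. *Suppose Assumptions 1–3 hold and $\psi$ is unbounded. Let $k=k_n\ge1$ and $D_n\ge1$, and suppose that $q_n=\max(k^2,D_n)/n$ satisfies $q_n\log n\to0$. Every estimator $T$ with loss at most $D_n$ has*

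$$
S_k^*(T)\ge\big(1-o(1)\big)\frac kn\,R(4q_n\log n).
$$

PROOF. Put $j=k\lceil\sqrt{D_n}/k\rceil$, so that $\sqrt{D_n}\le j\le2\sqrt{nq_n}$. With $s=4q_n\log n$, choose cells $x^\pm$ such that $m(x^\pm)\ge s$ and $|\psi(x^+)-\psi(x^-)|=R(s)$. Here $R(s)\to\infty$, and $x^\pm\le x_n$ by (7).

Let $N_\pm$ be the counts of these cells. Their means satisfy $\lambda_\pm\ge j^2\log n$. By Chebyshev's inequality, the event

$$
E=\big\{|N_\pm/\lambda_\pm-1|\le j^{-1}(\log n)^{-1/4}\text{ for both signs}\big\}
$$

has probability tending to one. On $E$ we have $N_-\ge j$. For $0\le i\le j$, form $d_i$ by moving $i$ observations from $x^-$ to $x^+$. If $\pi$ is the multinomial probability function, then on $E$

$$
\frac{\pi(d)}{\pi(d_i)}=\prod_{l=1}^i\frac{(N_++l)/\lambda_+}{(N_--l+1)/\lambda_-}\le\big\{1+Cj^{-1}(\log n)^{-1/4}\big\}^j\le2.
$$

Since $d\mapsto d_i$ is injective,

$$
P(E,\ d_i\in F)\le2P(d\in F)\quad\text{for every set }F\text{ and }0\le i\le j. \tag{17}
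$$

First take $F$ to be the set of samples at which $S_k(T;\cdot)$ exceeds $S_k^*(T)$, and use $i=0,k,\dots,j-k$. The exceptional probabilities add to at most $2j/n\to0$. By the triangle inequality, with probability tending to one,

$$
|T(d_j)-T(d)|\le(j/k)\,S_k^*(T). \tag{18}
$$

Next use (17) with $i=j$. It shows that (2) also holds at $d_j$, and that $\hat\beta(d_j)$ is a likelihood root in $V_n$ with probability tending to one. Lemma 5 with $A(\delta)=\delta$, together with (6), gives

$$
n|\hat\beta(d_j)-\hat\beta(d)|=\big(1+o_P(1)\big)jR(s).
$$

The constants $c_n$ cancel when (2) is differenced. Therefore

$$
n|T(d_j)-T(d)|\ge\big(1-o_P(1)\big)jR(s)-O_P\big(\sqrt{D_n}\big)=\big(1-o_P(1)\big)jR(s).
$$

Comparison with (18) completes the proof. □

REMARK C. If $D_n\le k^2$, then $j=k$ and (18) is not needed. In that case the lower bound holds for $S_k(T;d)$ itself with probability tending to one, so the level $1/n$ in the definition of $S_k^*$ plays no part.

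### 6.3. The two bounds meet

We say that $R$ *grows regularly* if $R(s')/R(s)\to1$ whenever $s\to0$ and $\log s'/\log s\to1$. This holds in the Poisson model, where $R(s)\sim\log(1/s)/\log\log(1/s)$. It also holds in the geometric and negative binomial models, where $R(s)$ is asymptotic to a multiple of $\log(1/s)$.

THEOREM 14. *Suppose Assumptions 1–3 hold, $\psi$ is unbounded and $R$ grows regularly. Fix $0<\eta<\frac12$.*

(i) *Let $1\le D_n\le n^{1-\eta}$ and $\sigma=D_n/(nL)$. Then $n(T_n-\hat\beta)=o_P(\sqrt{D_n})$. For every sequence $1\le k\le n^{1/2-\eta}$,*

$$
S_k^*(T_n)\sim\frac kn\,R\!\left(\frac{\max(k^2,D_n)}n\right),
$$

*and every estimator $T$ with loss at most $D_n$ has $\liminf S_k^*(T)/S_k^*(T_n)\ge1$.*

(ii) *Let $\sigma=e^{-(\log n)^2}$. Then $P\{|T_n-\hat\beta|>n^{-c}\}=O(n^{-c})$ for every $c>0$. For $L\le k\le n^{1/2-\eta}$ we still have $S_k^*(T_n)\sim(k/n)R(k^2/n)$, which is asymptotically minimal among estimators with loss at most $k^2$.*

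(iii) *With either tuning, the breakdown conclusions (ii) and (iii) of Theorem 11 hold with overwhelming probability. Also $S_k^*(T_n)=O(k/n)$ for $\sqrt n\log n\le k\le\varepsilon_0n$, where $\varepsilon_0<\frac12$ is fixed.*

PROOF. The efficiency statements follow from Theorem 12(i) and Markov's inequality.

In (i), the definition of $s_k$ gives $q_n/L^5\le s_k\le q_n$. Moreover $\log(1/q_n)\ge\eta\log n$ and $\log L=o(\log n)$. By regular growth,

$$
R(s_k)\sim R(q_n)\sim R(4q_n\log n).
$$

Theorems 12(ii) and 13 therefore give matching bounds.

In (ii), $s_k=k^2/(nL^2)$, and the same argument applies with $D_n=k^2$. Part (iii) follows from Theorem 12(iii), since $r\le k/n$ in the stated range. □

## 7. Concluding remarks

### 7.1. Interpretation

Under the conditions of Theorem 14, giving up as many as $k^2$ observations' worth of efficiency buys no leading-order protection against $k$ outliers. Once $k\ge L$, agreement with maximum likelihood to every polynomial order costs nothing to leading order either. Fixed disparities remain exposed to all cells with expected count above about $k$. The optimal second-order efficient estimator is exposed only to cells with expected count above about $k^2$. This accounts for the exponents $1-\alpha$ and $1-2\alpha$ in Table 1.

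### 7.2. Scope

The exact constant has been established for light tails and $k\le n^{1/2-\eta}$. For heavier tails we have Theorem 11 but no matching lower bound. The clean data are assumed to follow the model, so the part of Lindsay's Theorem 33 that concerns a misspecified true density is not extended here. The logarithmic tuning constants were chosen to keep the proofs short, and no claim is made about their performance in small samples.

## APPENDIX A

**Proof of Lemma 4.** (i) The Dvoretzky–Kiefer–Wolfowitz inequality states that $P\{\kappa(d,m)>t\}\le2e^{-2nt^2}$ [Massart (1990)]. Taking $t=r/4$ gives the first claim.

For (9) we pass to square-root residuals, as do Simpson (1987) and Lindsay (1994). Let $N=nd(x)$ and $\lambda=nm(x)$. Chernoff's bound for the binomial tail beyond $y$, on either side of $\lambda$, is $\exp[-\{y\log(y/\lambda)-y+\lambda\}]$. The quantity in braces is at least $(\sqrt y-\sqrt\lambda)^2$. Hence

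$$
P\{|\sqrt N-\sqrt\lambda|>\log n\}\le2e^{-(\log n)^2}.
$$

At most $n$ cells have $\lambda\ge1$. In a cell with $\lambda<1$, the same event requires $N\ge j:=\lceil(\log n)^2\rceil$, which has probability at most $\lambda^j/j!\le\lambda/j!$. The union over all cells therefore has probability at most $2ne^{-(\log n)^2}+n/j!$.

On $V$ we have $|\nabla\sqrt{m_\beta(x)}|\le\frac12(\sum m_\beta M^2)^{1/2}\le C$. So, with overwhelming probability,

$$
\big|\sqrt{nd(x)}-\sqrt{nm_\beta(x)}\big|\le t:=C\log n\quad\text{for all }x\text{ and all }\beta\in V_n.
$$

This gives $|d-m_\beta|\le(2t+t^2)\max\{\sqrt{m_\beta/n},1/n\}\le h(m_\beta)$.

(ii) By (7), no observation exceeds $x_n$, with overwhelming probability, and $\sum_{x>x_n}m|\phi_n|=o(r)$. The variables $\phi_n(X_i)1\{X_i\le x_n\}$ are bounded by $\ell$ and have bounded variance. Bernstein's inequality, applied to each coordinate, bounds the probability that their average deviates from its mean by more than $cr/2$ by $C\exp\{-c'(\log n)^2\}$.

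(iii) Let $\omega_t(x)=\sup_{|\beta-\beta_0|\le t}\|\nabla u(x;\beta)-\nabla u(x;\beta_0)\|$. Then $\omega_t\le2M_2$, and $\sum m\omega_t\to0$ as $t\to0$ by dominated convergence. On the ball of radius $t$, the Jacobian of $\beta+\Phi_0(\beta)$ has norm at most

$$
\|I^{-1}\|\Big\{\Big\|\sum(d-m)\nabla u(x;\beta_0)\Big\|+\sum d\,\omega_t\Big\}.
$$

For a small fixed $t$, the law of large numbers makes this at most $\eta$ with probability tending to one. Also $\Phi_0(\beta_0)=O_P(n^{-1/2})=o_P(r)$. Under Assumption 3, apply (ii) to $\nabla u$, $\omega_t$ and $u$ to obtain overwhelming probability. □

## APPENDIX B

**Proof of Lemma 5.** The derivative of the $x$th term of $U_A(\beta;d')$ is

$$
A(\delta)\,m_\beta(\nabla u+uu^t)-(1+\delta)A'(\delta)\,m_\beta uu^t,
$$

where $\delta=d'/m_\beta-1$ and $u=u(x;\beta)$. The second term is absent when $d'(x)=0$. By (10), the norm of this derivative is at most $C(d'+m_\beta)K$, which justifies termwise differentiation.

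For each fixed $x$, the derivative converges in probability to $-m(x)u(x)u(x)^t$, uniformly for $|\beta-\beta_0|\le t_n$. The sum of the norms over $x>y$ is at most

$$
C\sum_{x>y}\Big(d+\sup_Vm_\beta\Big)K+\ell k/n.
$$

The expectation of the first term does not depend on $n$ and tends to zero as $y\to\infty$. The second term tends to zero as $n\to\infty$. Thus $\nabla U_A(\beta;d')=-I+o_P(1)$, uniformly on the ball. Integrating from $b$ to $b'$ gives $U_A(b;d')=(I+o_P(1))(b'-b)$. Since $U_A(b;d)=0$, the lemma follows. □

**Proof of Lemma 10.** Let $\mu$ be the least eigenvalue of $I$, and set

$$
\eta_0=\min\Big\{\frac{\mu}{2\|I\|},\frac{c_1}4\Big\},\qquad c_2=\frac{c_1\mu}{16\|I\|}.
$$

By (8), $|\bar\beta-\beta_0|\le c_1r/2$, so $\bar\beta\in\mathbf B(f)$. By (13), $\mathbf B(f)$ is compact, so $T^\circ(f)$ is a minimizer.

Put $e=T^\circ(f)-\bar\beta$. For $0\le t\le1$, the point $\bar\beta+te$ lies in $V_n$, and $|\Phi(\bar\beta+te)+te|\le\eta t|e|$. Hence

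$$
e^t\,\nabla\rho_n(f,m_\beta)\big|_{\beta=\bar\beta+te}\ge\tfrac12t\mu|e|^2-\|I\|\zeta|e|,
$$

where $e^t$ denotes the transpose. The integral of the left side over $[0,1]$ is the difference between the values of $\rho_n$ at $T^\circ(f)$ and at $\bar\beta$, and is therefore nonpositive. It follows that $|e|\le4\|I\|\zeta/\mu\le c_1r/4$.

By (13), $T^\circ(f)$ is then interior to $\mathbf B(f)$, and the gradient vanishes there. So $|\Phi(T^\circ(f))|\le\zeta$, and (8) gives the result. □
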